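\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\hB}{\widehat B}
\newcommand{\hC}{\widehat C}
\newcommand{\hU}{\widehat U}
\newcommand{\hV}{\widehat V}
\newcommand{\hM}{\widehat M}
\newcommand{\hN}{\widehat N}
\newcommand{\hR}{\widehat R}
\newcommand{\hS}{\widehat S}
\newcommand{\uB}{\underline B}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}

\title{Projection error bounds for semiorthogonal joint bidiagonalization that do not depend on the smallest singular value}
\author{Claude}
\date{Autonomous unpublished manuscript}

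\begin{document}
\maketitle

\begin{abstract}
The joint bidiagonalization (JBD) process reduces a large matrix pair to two bidiagonal matrices $B_k$ and $\hB_k$. For semiorthogonal Lanczos vectors and local errors of size $\eps$, Jia and Li bounded the error of $\hB_k$ as a Ritz--Galerkin projection by $O(\eps\|\hB_k^{-1}\|)$. This bound deteriorates when a large generalized singular value converges. In the same error model, we construct from the scalars of the unmodified process a matrix that equals the projection, in a suitable orthonormal left basis, within $O(\min\{\sqrt k\,\eps/\theta_2,\ \eps^{3/4}\})$, where $\theta_2$ is the \emph{second} smallest Ritz value. No condition on $\hB_k$ and no local orthogonality is needed. Within the error model, no rule based on these scalars has a better worst-case error, apart from a constant and the factor $\sqrt k$. Under local orthogonality we also improve the bounds for $\hB_k$ itself, including the case in which one set of Lanczos vectors is never reorthogonalized.
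\end{abstract}

\section{Introduction}\label{sec1}

A few extreme generalized singular values of a large pair $\{A,L\}$, with $A\in\mathbb R^{m\times n}$ and $L\in\mathbb R^{p\times n}$, can be approximated by the joint bidiagonalization (JBD) process of Zha \cite{Zha}. We use the variant of Kilmer, Hansen and Espa\~nol \cite{KHE}. Let the stacked matrix have full column rank and the compact QR factorization
\begin{equation}\label{qr}
\begin{pmatrix}A\\L\end{pmatrix}=QR=\begin{pmatrix}Q_A\\Q_L\end{pmatrix}R .
\end{equation}
If $s_1^2\le\dots\le s_n^2$ are the eigenvalues of $Q_L^TQ_L$, with $s_i\ge0$, the generalized singular values are $(1-s_i^2)^{1/2}/s_i$. The largest ones thus correspond to the smallest sines $s_i$. Without forming $Q$, the process carries out coupled Lanczos bidiagonalizations of $Q_A$ and $Q_L$. After $k$ steps it has produced
\[
B_k=\begin{pmatrix}\alpha_1&&\\ \beta_2&\ddots&\\ &\ddots&\alpha_k\\ &&\beta_{k+1}\end{pmatrix},\qquad
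\hB_k=\begin{pmatrix}\hat\alpha_1&\hat\beta_1&&\\ &\hat\alpha_2&\ddots&\\ &&\ddots&\hat\beta_{k-1}\\ &&&\hat\alpha_k\end{pmatrix},
\]
together with Lanczos bases $U_{k+1},V_k$ for $Q_A$ and $\hU_k,\hV_k$ for $Q_L$. In exact arithmetic the bases are orthonormal and $\hB_k=\hU_k^TQ_L\hV_k$.

Rounding errors destroy this orthogonality. For the symmetric Lanczos process, Simon \cite{Simon} proved that semiorthogonality, that is, orthogonality to the square root of the roundoff unit, makes the computed matrix a Ritz--Galerkin projection to working accuracy; see also \cite{Parlett}. Larsen \cite{Larsen} transferred this theory to bidiagonalization, and Jia and Li \cite{JL} to the JBD process. Let $\hM_k$ and $\hN_k$ be the orthonormal QR factors of $\hU_k$ and $\hV_k$, and let $\eps$ be the size of the local errors. For semiorthogonal and locally orthogonal Lanczos vectors, their main result \cite[Theorem 3.4]{JL} is
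\begin{equation}\label{old}
\hM_k^TQ_L\hN_k=\hB_k+O(\eps\|\hB_k^{-1}\|).
\end{equation}
The factor $\|\hB_k^{-1}\|$ becomes large as soon as a small sine is approximated well. When $L$ has a null vector, as discrete derivative operators do, it has no a priori bound.

The same factor occurs in the analysis of the process without reorthogonalization \cite{JL2}. Later work treats inaccurate inner iterations with a fully orthogonalized right basis \cite{Li}, restarting \cite{ACR,FJ1} and refined extraction \cite{FJ2}. For a single matrix, backward error bounds that are linear in the loss of orthogonality are given in \cite{Barlow,LTZ}. As far as we know, \eqref{old} is still the best published bound on the projection of $Q_L$ under semiorthogonality.

This paper removes the dependence on $\|\hB_k^{-1}\|$. We keep the recurrences, the error model, both subspaces and the right basis $\hN_k$ of \cite{JL}, but allow any orthonormal basis of $\spn(\hU_k)$. This choice affects neither the Ritz values nor the right Ritz vectors, and with the basis $\hM_k$ the estimate \eqref{old} is attained (Example \ref{ex}). The results are as follows.
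\begin{itemize}
\item Suppose that all the bases are orthogonal to level $\omega$, where $\eps\le\omega\le\sqrt\eps$. An explicit matrix $\Gamma_k$, built from the recurrence and reorthogonalization coefficients, is the projection of $Q_L$ within
\begin{equation}\label{new}
O\bigl(\min\{\sqrt k\,\eps/\theta_2,\ \sqrt{\eps\omega}\}\bigr),
\end{equation}
where $\theta_2\ge s_2$ is the second smallest Ritz value (Theorem \ref{main}). So one small or zero sine is harmless, and the error is $O(\eps^{3/4})$ however many there are. Within the error model, \eqref{new} is optimal up to a constant and the factor $\sqrt k$ (Corollary \ref{minimax}).
\item If local orthogonality also holds, $\hB_k$ itself is the projection within $O(\sqrt k(\eps+\eps^2\|\hB_k^{-1}\|^2)/\sigma_2)$, provided that this quantity is small compared with the second smallest singular value $\sigma_2$ of $\hB_k$ (Theorem \ref{thmB}). The error term of \eqref{old} now enters squared.
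\item Under local orthogonality and with $\hU_k$ never reorthogonalized, the loss of orthogonality of $\hU_k$ is at most linear in $\|\hB_k^{-1}\|$ for fixed $\sigma_2$, whereas the bound in \cite{JL} is quadratic. A projection bound for $\hB_k$ then holds with no restriction on $\|\hB_k^{-1}\|$ (Theorem \ref{pro}).
\end{itemize}

The main observation is that semiorthogonality makes $\hat\alpha_1\cdots\hat\alpha_k$ equal to the determinant of the projection to \emph{relative} accuracy $\eps$. The smallest singular value is then determined by the others, just as the small root of a quadratic is classically recovered from the product of the roots. Two other ingredients have precedents. Stewart \cite{Stewart} retained reorthogonalization coefficients to repair the Ritz vectors of semiorthogonal Lanczos methods, and Lemma \ref{mult} uses the technique of multiplicative perturbation theory \cite{RCLi}.

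Section \ref{sec2} describes the process and the error model. Section \ref{sec3} analyzes the semiorthogonal process, and Section \ref{sec4} the process with partial reorthogonalization. Section \ref{sec5} gives the examples that yield the lower bounds, and Section \ref{sec6} concludes.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and trace norms, and put $|X|=(X^TX)^{1/2}$ and $P=\diag(1,-1,1,\dots)$. Eigenvalues and singular values $\sigma_i(\cdot)$ are numbered in \emph{increasing} order. The notation $a\lesssim b$ means $a\le cb$ with an absolute constant $c$, independent of all dimensions and data, and $E=O_F(t)$ means $\|E\|_F\lesssim t$. Triangular QR and Cholesky factors have positive diagonals.

\section{The JBD process and its error model}\label{sec2}

The process works with $\tilde v_i=Qv_i$, and applies $QQ^T$ by solving a least squares problem with the matrix \eqref{qr}. Starting from a unit vector $u_1$, with $\tilde v_0=0$ and $\hat u_0=0$, it generates unit vectors by
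\begin{align*}
\alpha_i\tilde v_i&=QQ^T\begin{pmatrix}u_i\\0\end{pmatrix}-\beta_i\tilde v_{i-1},&
\beta_{i+1}u_{i+1}&=\tilde v_i(1:m)-\alpha_iu_i,\\
\hat\alpha_i\hat u_i&=(-1)^{i-1}\tilde v_i(m+1:m+p)-\hat\beta_{i-1}\hat u_{i-1},&
\hat\beta_i&=\alpha_{i+1}\beta_{i+1}/\hat\alpha_i .
\end{align*}
Put $\hV_k=V_kP$, and let $\uB_k^T$ consist of the first $k$ rows of $B_k$. Reorthogonalization subtracts multiples of earlier vectors from each new one. With rounding errors included, the recurrences become
\begin{align}
Q_AV_k&=U_{k+1}(B_k+C_k)+F_k,\label{m1}\\
Q_A^TU_k&=V_k(\uB_k+D_k)+G_k,\label{m2}\\
Q_L\hV_k&=\hU_k(\hB_k+\hC_k)+\widehat F_k.\label{m3}
\end{align}
The reorthogonalization coefficients form the upper triangular matrix $C_k$ and the strictly upper triangular matrices $D_k$ and $\hC_k$. We measure orthogonality by $\xi(W)=\|I-W^TW\|_F$. Throughout,
\[
k\ge2,\qquad 0<\eps\le\eps_0,\qquad \eps\le\omega\le\sqrt\eps,
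\]
where $\eps_0$ is a sufficiently small absolute constant.

\begin{definition}\label{run}
A $k$-step \emph{run} is a collection of matrices satisfying \eqref{m1}--\eqref{m3} in which the bidiagonal entries are positive, the Lanczos vectors have unit length, $\hU_k$ has full column rank, and
\[
\|F_k\|_F,\ \|G_k\|_F,\ \|\widehat F_k\|_F\le\eps,\qquad
\sum_{i<k}(\hat\alpha_i\hat\beta_i-\alpha_{i+1}\beta_{i+1})^2\le\eps^2,\qquad
\xi(U_{k+1}),\ \xi(V_k)\le\omega .
\]
The run is \emph{semiorthogonal} if also $\xi(\hU_k)\le\omega$. It is \emph{locally orthogonal} if the diagonal of $C_k$ and the first superdiagonal of $\hC_k$ vanish and
\[
\sum_{i\le k}(\beta_{i+1}u_i^Tu_{i+1})^2\le\eps^2,\qquad
\sum_{i<k}(\hat\alpha_{i+1}\hat u_i^T\hat u_{i+1})^2\le\eps^2 .
\]
\end{definition}

The first $j\ge2$ steps of a run form a run with the same properties.

Let $\mathbf u$ be the roundoff unit. Jia and Li assume accurate inner solves, $\|\uB_k^{-1}\|=O(1)$, unit vectors and local orthogonality, and they keep the inner products of distinct Lanczos vectors below $\sqrt{\mathbf u/(2k+1)}$. By \cite[(3.8)--(3.10)]{JL}, their process is a semiorthogonal and locally orthogonal run with $\omega=\sqrt\eps$, where $\eps$ is $\mathbf u$ times a modest function of $k,m,n,p$. We rely on the first two of these assumptions only to make $\eps$ this small. Local orthogonality is listed separately because $\hat\beta_i$ is not computed as an inner product, so the algorithm does not enforce it.

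For any run, take the compact QR factorizations
\[
U_{k+1}=M_{k+1}R_{k+1},\qquad V_k=N_kS_k,\qquad \hU_k=\hM_k\hR_k,\qquad \hV_k=\hN_k\hS_k ,
\]
so that $\hN_k=N_kP$ and $\hS_k=PS_kP$. The \emph{Ritz values} are $\theta_i=\sigma_i(Q_L\hN_k)$. By interlacing, $\theta_i\ge s_i$.

\begin{definition}
The \emph{projection error} of $\Gamma\in\mathbb R^{k\times k}$ is $\delta(\Gamma)=\min_M\|Q_L\hN_k-M\Gamma\|_F$, where $M$ ranges over the orthonormal bases of $\spn(\hU_k)$.
\end{definition}

For a minimizing $M$, and by Mirsky's theorem \cite{Bhatia},
\begin{equation}\label{meaning}
\|M^TQ_L\hN_k-\Gamma\|_F\le\delta(\Gamma),\qquad
\sum_i(\sigma_i(\Gamma)-\theta_i)^2\le\delta(\Gamma)^2 .
\end{equation}

\section{Analysis of the semiorthogonal JBD process}\label{sec3}

Write $\sigma_i=\sigma_i(\hB_k)$, so that $\|\hB_k^{-1}\|=1/\sigma_1$, and define
\[
K_k=\hB_k+\hC_k,\qquad X_k=\hR_kK_k\hS_k^{-1},\qquad
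T_k=I-PB_k^TB_kP,\qquad H_k=\hB_k^T\hB_k-T_k .
\]
The matrices $K_k,T_k,H_k$ are known from the scalars of the process, while the upper triangular matrix $X_k$ is not. We begin with three lemmas, which are proved in Appendix \ref{app}. Relation \eqref{simon} is the bidiagonal form of Simon's theorem (cf.\ \cite[Theorem 3.3]{JL}), and Lemma \ref{lemH} is \cite[Theorem 3.1]{JL} with the dependence on $\hC_k$ made explicit.

\begin{lemma}\label{lemQR}
Let $W$ have unit columns and $\xi(W)\le\zeta\le1/100$. Its triangular QR factor $Z=(z_{ij})$ satisfies $z_{ii}\le1$ and
\[
\|Z-I\|_F\le\zeta,\qquad \|Z^{-1}-I\|_F\le\zeta,\qquad \sum_i(1-z_{ii})\le-\log\det Z\le\zeta^2 .
\]
\end{lemma}

\begin{lemma}\label{lemX}
For every run, $\|B_k\|\le2$, $\|X_k\|\le2$, $C_k=O_F(\omega)$, and
\begin{align}
Q_AN_k&=M_{k+1}B_k+O_F(\eps),& Q_A^TM_k&=N_k\uB_k+O_F(\eps),\label{simon}\\
Q_L\hN_k&=\hM_kX_k+O_F(\eps),& X_k^TX_k&=T_k+O_F(\eps).\label{gram}
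\end{align}
If the run is semiorthogonal, then $K_k=X_k+O_F(\omega)$ and
\begin{equation}\label{det}
\bigl|\log(\det X_k/\det\hB_k)\bigr|\le\eps .
\end{equation}
\end{lemma}

\begin{lemma}\label{lemH}
Suppose that a locally orthogonal run is semiorthogonal or has $\hC_k=0$. Then $\|\hB_k\|\lesssim1$ and $\|H_k\|_F\lesssim\eps+\|\hC_k\|_F^2$.
\end{lemma}

Let $X_k=O_1|X_k|$ and $\Gamma=O_2|\Gamma|$ be polar decompositions. The choices $M=\hM_kO_1O_2^T$ and $M=\hM_kO_1$, together with \eqref{gram}, give
\begin{equation}\label{reduce}
\delta(\Gamma)\lesssim\eps+\min\bigl\{\bigl\||X_k|-|\Gamma|\bigr\|_F,\ \bigl\||X_k|-\Gamma\bigr\|_F\bigr\}.
\end{equation}
So it suffices to approximate $|X_k|$. We use the following standard identity. If symmetric matrices $Z_1,Z_2$ have orthonormal eigenvectors $y_i,z_j$ with eigenvalues $a_i,b_j$, then for any real function $f$,
\begin{equation}\label{doi}
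\|f(Z_1)-f(Z_2)\|_F^2=\sum_{i,j}(f(a_i)-f(b_j))^2(y_i^Tz_j)^2 .
\end{equation}
The next lemma shows what is gained from knowing the determinant.

\begin{lemma}\label{lemdet}
Let $X,Y\in\mathbb R^{k\times k}$ be nonsingular, with singular values $a_i$ and $b_i$, and let $\|X^TX-Y^TY\|_*\le\gamma$. Put $d=\||X|-|Y|\|_F$ and $\nu=\log|\det X/\det Y|$. Then $d\le\sqrt\gamma$. If $b_2^2\ge2\gamma$, then
\begin{equation}\label{split}
d\le\frac{2\gamma}{b_2}+|a_1-b_1|,\qquad \Bigl|\log\frac{a_1}{b_1}-\nu\Bigr|\le\frac{\gamma}{b_2^2}.
\end{equation}
If $|\nu|\le1/2$, then for any value of $b_2$,
\begin{equation}\label{key}
d\le4\gamma/b_2+2|\nu|b_1 .
\end{equation}
\end{lemma}

\begin{proof}
The bound $d^2\le\|X^TX-Y^TY\|_*$ is the Powers--St\o rmer inequality \cite{PS}. The Lidskii--Mirsky inequality \cite{Bhatia} gives $\sum_i|a_i^2-b_i^2|\le\gamma$.

Suppose that $b_2^2\ge2\gamma$. Then $a_i^2,b_i^2\ge b_2^2/2$ for $i\ge2$. For $(i,j)\ne(1,1)$ we therefore have $|a_i-b_j|\le\sqrt2\,|a_i^2-b_j^2|/b_2$. Apply \eqref{doi} to $|X|,|Y|$ with $f(t)=t$ and with $f(t)=t^2$, and separate the term $(1,1)$. This gives the first inequality in \eqref{split}. The second follows from
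\[
\Bigl|\log\frac{a_1}{b_1}-\nu\Bigr|\le\frac12\sum_{i\ge2}|\log a_i^2-\log b_i^2|\le\sum_{i\ge2}\frac{|a_i^2-b_i^2|}{b_2^2}.
\]
If also $|\nu|\le1/2$, then $t=|\nu|+\gamma/b_2^2\le1$, and $|a_1-b_1|\le(e^t-1)b_1\le2|\nu|b_1+2\gamma/b_2$. This proves \eqref{key} when $b_2^2\ge2\gamma$. Otherwise $d\le\sqrt\gamma\le\sqrt2\,\gamma/b_2$.
\end{proof}

We first apply this to $\hB_k$ itself.

\begin{theorem}\label{thmB}
Consider a semiorthogonal run.
\begin{enumerate}
\item[(i)] With $\gamma=\sqrt k(\eps+\|H_k\|_F)$, we have $\delta(\hB_k)\lesssim\min\{\gamma/\sigma_2,\sqrt\gamma\}$.
\item[(ii)] If the run is locally orthogonal, then $\delta(\hB_k)\lesssim\sqrt k(\eps+\|\hC_k\|_F^2)/\sigma_2$.
\item[(iii)] There is an absolute constant $c_0>0$ such that, if the run is locally orthogonal and $\sqrt k(\eps+\eps^2\|\hB_k^{-1}\|^2)\le c_0\sigma_2^2$, then $\|\hC_k\|_F\lesssim\omega+\eps\|\hB_k^{-1}\|$ and
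\begin{equation}\label{squared}
\delta(\hB_k)\lesssim\frac{\sqrt k\,(\eps+\eps^2\|\hB_k^{-1}\|^2)}{\sigma_2}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{gram}, $\|X_k^TX_k-\hB_k^T\hB_k\|_*\lesssim\gamma$. Also $\sigma_1\le\hat\alpha_1\le1+\eps$. Lemma \ref{lemdet}, \eqref{det} and \eqref{reduce} give $\delta(\hB_k)\lesssim\eps+\min\{\gamma/\sigma_2,\sqrt\gamma\}$. The term $\eps$ can be dropped because $\gamma\ge\eps$ and $\sigma_2^2\le1+\|H_k\|\le1+\gamma$. This proves (i), and (ii) follows from Lemma \ref{lemH}.

For (iii), let $X_j,\hB_j,\hC_j$ be the leading $j\times j$ blocks, which belong to the first $j$ steps. The symbols $\sigma_1,\sigma_2$ still refer to $\hB_k$. We show by induction that $\|X_j^{-1}\|\le3/\sigma_1$. For $j=1$ this holds because $X_1=\hat\alpha_1\ge\sigma_1$. Assume it for all indices below $j$.

Put $E=X_k^TX_k-T_k$. For $2\le i\le j$, the part $y_i\in\mathbb R^{i-1}$ of column $i$ of $X_k$ above the diagonal satisfies
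\[
X_{i-1}^Ty_i=\alpha_i\beta_ie_{i-1}+E(1:i-1,i).
\]
Since $X_{i-1}^{-T}$ is lower triangular, $X_{i-1}^{-T}e_{i-1}$ is a multiple of $e_{i-1}$. Hence the part of $X_j$ above the first superdiagonal has Frobenius norm at most $3\|E\|_F/\sigma_1$. The corresponding part of $K_j=X_j+O_F(\omega)$ is $\hC_j$, so
\begin{equation}\label{Cj}
\|\hC_j\|_F\lesssim\omega+\eps/\sigma_1 .
\end{equation}
Lemmas \ref{lemX} and \ref{lemH} now give
\[
\|X_j^TX_j-\hB_j^T\hB_j\|_*\le c_1\sqrt k(\eps+\eps^2/\sigma_1^2)
\]
with an absolute constant $c_1$ that does not depend on $j$. For $c_0=1/(2c_1)$ the right side is at most $\sigma_2^2/2$. By interlacing, $\sigma_i(\hB_j)\ge\sigma_i$ for $i=1,2$. Thus \eqref{split} and \eqref{det} yield $\sigma_1(X_j)\ge e^{-1/2-\eps}\sigma_1\ge\sigma_1/3$, which completes the induction. Inserting \eqref{Cj} with $j=k$ into (ii) gives \eqref{squared}.
\end{proof}

For example, let $\sigma_2$ be of order one and $\|\hB_k^{-1}\|=\eps^{-1/2}$. Then \eqref{old} gives an error of order $\sqrt\eps$, and \eqref{squared} gives $\sqrt k\,\eps$.

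To remove $\sigma_1$ and local orthogonality altogether, we use the scalars differently. The matrix $T_k$ determines the large singular values of $X_k$ well, and the next lemma shows that $K_k$ determines the small ones. Put
\[
\tau=\sqrt{\eps/\omega},\qquad \phi(t)=\min\{t,\tau\},\qquad \psi(t)=\sqrt{\max\{t,\tau^2\}} .
\]

\begin{lemma}\label{mult}
For a semiorthogonal run, $\|\phi(|X_k|)-\phi(|K_k|)\|_F\le4\omega\tau$.
\end{lemma}

\begin{proof}
We omit the index $k$. From $X\hS=\hR K$ we get $X^T\hR K=X^TX\hS$ and $X^T\hR^{-T}K=\hS^{-T}K^TK$. Hence
\[
X^TX-K^TK=X^TX(I-\hS)+X^T(\hR-\hR^{-T})K+(\hS^{-T}-I)K^TK .
\]
Let $X=\sum_ia_ip_iy_i^T$ and $K=\sum_jb_jq_jz_j^T$ be singular value decompositions. Multiplying by $y_i^T$ and $z_j$ gives $|a_i^2-b_j^2|\,|y_i^Tz_j|\le\max\{a_i,b_j\}^2\eta_{ij}$, where
\[
\eta_{ij}=|y_i^T(I-\hS)z_j|+|p_i^T(\hR-\hR^{-T})q_j|+|y_i^T(\hS^{-T}-I)z_j| .
\]
By Lemma \ref{lemQR}, $\|(\eta_{ij})\|_F\le4\omega$. For $a\ge b>0$ we have $\phi(b)\ge\phi(a)b/a$, and therefore
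\[
0\le\phi(a)-\phi(b)\le\tau(a-b)/a\le\tau(a^2-b^2)/a^2 .
\]
Thus $|\phi(a_i)-\phi(b_j)|\,|y_i^Tz_j|\le\tau\eta_{ij}$, and \eqref{doi} finishes the proof.
\end{proof}

Let $T_k=W\diag(\lambda_1,\dots,\lambda_k)W^T$ with $W=(w_1,\dots,w_k)$ orthogonal. This decomposition is available from the SVD of $B_k$. If $\lambda_2\ge k\eps/\omega$, define
\begin{equation}\label{G1}
\Gamma_k=W\diag\bigl(g,\sqrt{\lambda_2},\dots,\sqrt{\lambda_k}\bigr)W^T,\qquad
g=\frac{\hat\alpha_1\cdots\hat\alpha_k}{\sqrt{\lambda_2\cdots\lambda_k}} .
\end{equation}
Otherwise define
\begin{equation}\label{G2}
\Gamma_k=\psi(T_k)+\phi(|K_k|)-\tau I .
\end{equation}
Both formulas involve only matrices of order $k$ and no Lanczos vector. We regard this small computation as exact. Our main result is the following.

\begin{theorem}\label{main}
For every semiorthogonal run,
\begin{equation}\label{mainbound}
\delta(\Gamma_k)\lesssim\min\Bigl\{\frac{\sqrt k\,\eps}{\theta_2},\ \sqrt{\eps\omega}\Bigr\}
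\le\min\Bigl\{\frac{\sqrt k\,\eps}{s_2},\ \eps^{3/4}\Bigr\},
\end{equation}
where a quotient with zero denominator is read as $+\infty$.
\end{theorem}

\begin{proof}
Let $x_i=\sigma_i(X_k)$. By \eqref{gram},
\begin{equation}\label{eigs}
|x_i^2-\lambda_i|+|\theta_i^2-\lambda_i|\lesssim\eps,\qquad
\sum_i|x_i^2-\lambda_i|\le\|X_k^TX_k-T_k\|_*\lesssim\sqrt k\,\eps .
\end{equation}

Suppose first that $\lambda_2\ge k\eps/\omega$. Then $\sqrt k\,\eps/\lambda_2\le\omega\le\sqrt{\eps_0}$, so $x_2^2$ and $\theta_2^2$ lie in $[\lambda_2/2,2\lambda_2]$. From \eqref{det}, \eqref{eigs} and $\lambda_2\le1$,
\[
\Bigl|\log\frac g{x_1}\Bigr|\le\eps+\frac12\sum_{i\ge2}|\log x_i^2-\log\lambda_i|\lesssim\frac{\sqrt k\,\eps}{\lambda_2}\le\omega .
\]
Hence $|g^2-x_1^2|\lesssim x_1^2\sqrt k\,\eps/\lambda_2\lesssim\sqrt k\,\eps$, and so $|g^2-\lambda_1|\lesssim\sqrt k\,\eps$. Since $\Gamma_k^T\Gamma_k=T_k+(g^2-\lambda_1)w_1w_1^T$, we obtain
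\[
\|\Gamma_k^T\Gamma_k-X_k^TX_k\|_*\lesssim\sqrt k\,\eps .
\]
Moreover $\det\Gamma_k=\det\hB_k$. Apply \eqref{key} with $X=\Gamma_k$, $Y=X_k$ and $|\nu|\le\eps$. With \eqref{reduce}, this gives $\delta(\Gamma_k)\lesssim\sqrt k\,\eps/\sqrt{\lambda_2}$. The last quantity is at most $\sqrt{2k}\,\eps/\theta_2$ and at most $\sqrt{\eps\omega}$.

Suppose next that $\lambda_2<k\eps/\omega$. For $t\ge0$ we have $t=\psi(t^2)+\phi(t)-\tau$, so
\[
|X_k|-\Gamma_k=\bigl[\psi(X_k^TX_k)-\psi(T_k)\bigr]+\bigl[\phi(|X_k|)-\phi(|K_k|)\bigr].
\]
The function $\psi$ has Lipschitz constant $1/(2\tau)$ on $\mathbb R$. By \eqref{doi} and \eqref{gram}, the first bracket is $O_F(\eps/\tau)$. By Lemma \ref{mult}, the second is $O_F(\omega\tau)$. Since $\eps/\tau=\omega\tau=\sqrt{\eps\omega}\ge\eps$, \eqref{reduce} gives $\delta(\Gamma_k)\lesssim\sqrt{\eps\omega}$. Finally, \eqref{eigs} gives $\theta_2^2\lesssim k\eps/\omega$, that is, $\sqrt{\eps\omega}\lesssim\sqrt k\,\eps/\theta_2$.
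\end{proof}

By \eqref{meaning}, the singular values of $\Gamma_k$ match the Ritz values one to one within \eqref{mainbound}. To this accuracy there are no spurious copies. We can also bound the final accuracy of the smallest sine, which belongs to the largest generalized singular value.

\begin{corollary}\label{final}
Consider a semiorthogonal run of $k+1$ steps, and form $T_k$ and $\Gamma_k$ from its first $k$ steps. Put $\rho=\alpha_{k+1}\beta_{k+1}|e_k^Tw_1|$. If $s_2>0$ and $\lambda_1\le s_2^2/2$, then
\[
|\sigma_1(\Gamma_k)-s_1|\lesssim(\rho+\sqrt k\,\eps)/s_2 .
\]
The case $s_1=0$ is included.
\end{corollary}

\begin{proof}
By \eqref{simon},
\[
Q_A^TQ_AN_k=N_kB_k^TB_k+\alpha_{k+1}\beta_{k+1}N_{k+1}e_{k+1}e_k^T+O_F(\eps).
\]
So the unit vector $y=\hN_kw_1$ has residual $r=\|(Q_L^TQ_L-\lambda_1I)y\|\lesssim\rho+\eps$. Let $y_i$ be its coordinates in an orthonormal eigenbasis of $Q_L^TQ_L$. For $i\ge2$ we have $s_i^2-\lambda_1\ge s_i^2/2$, hence $r^2\ge\frac14s_2^2\sum_{i\ge2}s_i^2y_i^2$. Therefore
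\[
s_1^2\le\theta_1^2\le\|Q_Ly\|^2\le s_1^2+4r^2/s_2^2 ,
\]
and $0\le\theta_1-s_1\le2r/s_2$. Now apply \eqref{meaning} and \eqref{mainbound}.
\end{proof}

\section{The JBD process with partial reorthogonalization}\label{sec4}

The JBDPRO algorithm of \cite{JL} reorthogonalizes $u_i$ and $\tilde v_i$ but never $\hat u_i$, so $\hC_k=0$. Taking the orthogonality level of $U_{k+1}$ and $V_k$ to be $\omega\approx\eps^{3/4}$, Jia and Li bound that of $\hU_k$ by $O(\omega\|\hB_k^{-1}\|^2)$. They then obtain \eqref{old} for $\|\hB_k^{-1}\|$ up to order $\eps^{-1/6}$ \cite[Theorem 4.2 and (4.8)]{JL}. The next theorem improves both conclusions.

\begin{theorem}\label{pro}
For a locally orthogonal run with $\hC_k=0$, not necessarily semiorthogonal,
\begin{align}
\xi(\hU_k)&\lesssim\Bigl(\omega+\frac{\sqrt k\,\eps}{\sigma_2}\Bigr)\|\hB_k^{-1}\|,\label{pro1}\\
\delta(\hB_k)&\lesssim\frac{\sqrt k\,\eps}{\sigma_2}+\min\{\omega,\ \omega^2\|\hB_k^{-1}\|\}.\label{pro2}
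\end{align}
\end{theorem}

\begin{proof}
By Lemmas \ref{lemX} and \ref{lemH}, $\|\hB_k\|\lesssim1$ and $X_k^TX_k=\hB_k^T\hB_k+O_F(\eps)$. Write $\hS_k=I+\Delta$. By Lemma \ref{lemQR}, $\|\Delta\|_F\le\omega$ and $|\tr\Delta|\le\omega^2$. From $\hR_k\hB_k=X_k\hS_k$ and $\omega^2\le\eps$ we get
\[
\hU_k^T\hU_k-I=J+J^T+\Phi,\qquad J=\hB_k\Delta\hB_k^{-1},\qquad \Phi=\hB_k^{-T}E\hB_k^{-1},
\]
where $E=O_F(\eps)$. Clearly $\|J\|_F\lesssim\omega/\sigma_1$.

In the basis of left singular vectors of $\hB_k$, the entries of $\Phi$ are $E'_{ij}/(\sigma_i\sigma_j)$ with $\|E'\|_F=\|E\|_F$. The entries other than $(1,1)$ have Frobenius norm $\lesssim\eps/(\sigma_1\sigma_2)$. The columns of $\hU_k$ have unit length, so $\tr\Phi=-2\tr J=-2\tr\Delta$. Hence the $(1,1)$ entry has modulus $\lesssim\omega^2+\sqrt k\,\eps/\sigma_2^2\lesssim\sqrt k\,\eps/(\sigma_1\sigma_2)$. This proves \eqref{pro1}.

Put $\zeta=\omega+\sqrt k\,\eps/\sigma_2$. Choose an absolute constant $c_2\ge1$ such that $\xi(\hU_k)\le c_2\zeta/\sigma_1$ and $\|X_k^TX_k-\hB_k^T\hB_k\|_*\le\gamma:=c_2\sqrt k\,\eps$. We apply Lemma \ref{lemdet} to $X_k$ and $\hB_k$, for which $\nu=\log\det\hR_k-\log\det\hS_k$, and claim that
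\begin{equation}\label{claim}
\bigl\||X_k|-|\hB_k|\bigr\|_F\lesssim\gamma/\sigma_2+\min\{\zeta,\zeta^2/\sigma_1\}.
\end{equation}
If $\sigma_2^2<2\gamma$, this follows from the bound $\sqrt\gamma$. So let $\sigma_2^2\ge2\gamma$.

If $c_2\zeta/\sigma_1\le1/100$, Lemma \ref{lemQR} gives $|\nu|\le\eps+(c_2\zeta/\sigma_1)^2\le1/2$. Then \eqref{key} gives \eqref{claim}, because $\zeta^2/\sigma_1\le\zeta$.

If $c_2\zeta/\sigma_1>1/100$, then $\sigma_1\lesssim\min\{\zeta,\zeta^2/\sigma_1\}$. The matrix $\hR_k$ has unit columns, so $\det\hR_k\le1$ and $\nu\le\eps$. The second inequality in \eqref{split} gives $\sigma_1(X_k)\le e^{1/2+\eps}\sigma_1\le2\sigma_1$, and the first then gives \eqref{claim}.

Since $\zeta\le2\omega$ or $\zeta\le2\sqrt k\,\eps/\sigma_2$, \eqref{pro2} follows from \eqref{claim} and \eqref{reduce}.
\end{proof}

For $\omega=\eps^{3/4}$, the projection error in Theorem \ref{pro} is thus $O(\sqrt k\,\eps/\sigma_2)$ whenever $\|\hB_k^{-1}\|\le\eps^{-1/2}$. For larger $\|\hB_k^{-1}\|$ the bound increases by at most $O(\eps^{3/4})$.

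\section{Examples and lower bounds}\label{sec5}

We now construct runs that show the limits of any further improvement. They are runs in the sense of Definition \ref{run}. We do not claim that a particular floating point implementation commits these errors.

Let $m=n=p=k+1$, and let $h_1,\dots,h_n$ be integers with $h_1=0$ and $|h_{i+1}-h_i|=1$. Define $\hB_n$ by $\hat\alpha_i=1/4$ and $\hat\beta_i=2^{h_{i+1}-h_i}/4$. Then $\|\hB_n\|\le3/4$, and
\begin{equation}\label{inv}
(\hB_k^{-1})_{ij}=4(-1)^{j-i}2^{h_j-h_i}\qquad(i\le j).
\end{equation}
Let $\uB_n$ be the upper bidiagonal matrix with positive diagonal for which $\uB_n\uB_n^T=I-P\hB_n^T\hB_nP$. Its singular values, and hence its diagonal entries, lie in $[\sqrt7/4,1]$. Also $\alpha_{i+1}\beta_{i+1}=\hat\alpha_i\hat\beta_i$. So all bidiagonal entries are at least $1/32$ and $\|\uB_k^{-1}\|\le2$; the examples are far from breakdown.

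\begin{lemma}\label{realize}
Let $\Omega\in\mathbb R^{n\times n}$ be symmetric with zero tridiagonal part, $\|\Omega\|<1$ and $\|\hB_n^T\Omega\hB_n\|_F\le\eps/4$. Let $I+\Omega=\hR^T\hR$ be the Cholesky factorization. Then there is a pair $\{Q_A,Q_L\}$ with $Q_L=\hR\hB_nP$ and a locally orthogonal $k$-step run for it with the above bidiagonal entries. In this run $C_k,D_k,\hC_k,H_k$ vanish, $U_{k+1}=I$, and $V_k$ and $\hU_k$ are the first $k$ columns of $I$ and $\hR$. It is semiorthogonal if $\|\Omega\|_F\le\omega$.
\end{lemma}

\begin{proof}
Put $\Xi=\uB_n^{-1}P\hB_n^T\Omega\hB_nP\uB_n^{-T}$, so that $\|\Xi\|_F\le\frac{16}7\cdot\frac\eps4\le\eps$, and let $Q_A=(I-\Xi)^{1/2}\uB_n^T$. Then $Q_A^TQ_A+Q_L^TQ_L=I$ and $\|Q_A-\uB_n^T\|_F\le\|\Xi\|_F\le\eps$. This gives \eqref{m1} and \eqref{m2}. Relation \eqref{m3} holds with $\widehat F_k=0$. The statements on $\hU_k$ follow because $\hU_k^T\hU_k-I$ is the leading block of $\Omega$.
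\end{proof}

\begin{theorem}\label{lower}
Let $\ell\ge1$ be an integer, $\sigma=2^{-\ell}$ and $k=4\ell$.
\begin{enumerate}
\item[(i)] There are two semiorthogonal, locally orthogonal runs, for two matrix pairs, with the same $B_k,\hB_k,C_k,D_k,\hC_k$, whose Ritz values $\theta_i^\pm$ satisfy $\sigma/16\le\theta_2^\pm\le\sigma$ and
\[
\max_i|\theta_i^+-\theta_i^-|\ge\tfrac1{260}\min\{\omega\sigma,\ \eps/\sigma\}.
\]
\item[(ii)] If $\sigma^2\ge3\eps$, there are two semiorthogonal runs with the same $B_k,\hB_k,C_k,D_k$ for which $\max_i|\theta_i^+-\theta_i^-|\ge\eps/(260\sigma)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $h_j$ be the distance from $j-1$ to $2\ell\mathbb Z$. Define unit vectors $y$ and $z$ with entries $(-1)^j2^{h_j-\ell}/\mu$ on the ranges $2\le j\le2\ell$ and $2\ell+2\le j\le4\ell$, respectively, and zero elsewhere. The normalizing factor satisfies $\mu\ge1$. Their last entries vanish, so we also regard them as vectors in $\mathbb R^k$.

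We have $(\hB_n^Ty)_j=(y_j+2^{h_j-h_{j-1}}y_{j-1})/4$ for $j\ge2$. The only nonzero entries of $\hB_n^Ty$ are therefore $\sigma/(2\mu)$ and $\sigma/(4\mu)$, in positions $2$ and $2\ell+1$. The same holds for $\hB_n^Tz$ in positions $2\ell+2$ and $4\ell+1$. These two vectors are orthogonal and have norms at most $\sqrt5\,\sigma/4$, so $\sigma_2\le\sqrt5\,\sigma/4$. By \eqref{inv},
\[
\|\hB_k^{-1}\|_F^2\le16\sum_{j\le k}4^{h_j}\sum_{i\le k}4^{-h_i}\le16\Bigl(\frac{10}3\Bigr)^24^\ell\le\Bigl(\frac{14}\sigma\Bigr)^2 .
\]

Let $0<t\le\min\{1/5,\eps/(2\sigma^2)\}$ and $\Omega=t(yz^T+zy^T)$. Its tridiagonal part is zero, $\|\Omega\|=t$, $\|\Omega\|_F=\sqrt2\,t$, and
\[
\|\hB_n^T\Omega\hB_n\|_F\le\sqrt2\,t\cdot5\sigma^2/16\le\eps/4 .
\]
Apply Lemma \ref{realize} to $\Omega$ and to $-\Omega$. The numbers $(\theta_i^\pm)^2$ are the eigenvalues of $\hB_k^T(I\pm\Omega)\hB_k$. Thus $\sqrt{1-t}\,\sigma_i\le\theta_i^\pm\le\sqrt{1+t}\,\sigma_i$, which gives $\sigma/16\le\theta_2^\pm\le\sigma$.

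By \eqref{inv}, the $i$th entries of $\hB_k^{-1}y$ and $\hB_k^{-1}z$ are zero or have sign $(-1)^i$, and both first entries equal $-4\mu/\sigma$. Since $(I-\Omega)^{-1}-(I+\Omega)^{-1}=2\Omega/(1-t^2)$, taking traces gives
\[
\sum_i\bigl[(\theta_i^-)^{-2}-(\theta_i^+)^{-2}\bigr]=\frac{4t}{1-t^2}(\hB_k^{-1}y)^T(\hB_k^{-1}z)\ge\frac{64t}{\sigma^2}.
\]
Put $d=\max_i|\theta_i^+-\theta_i^-|$. By the mean value theorem, the left side is at most
\[
2d(1-t)^{-3/2}\sum_i\sigma_i^{-3}\le3d\|\hB_k^{-1}\|_F^3\le3d(14/\sigma)^3 .
\]
Hence $d\ge t\sigma/130$. The choice $t=\frac12\min\{\omega,\eps/\sigma^2\}$ makes both runs semiorthogonal and proves (i).

For (ii), take $t=\eps/(2\sigma^2)\le1/6$. Keep the two pairs, $U_{k+1}$ and $V_k$, and hence the Ritz values, but replace $\hU_k$ by the first $k$ columns of $I$. Then \eqref{m3} holds exactly with coefficient matrix $K^\pm=\hR_k^\pm\hB_k$, where $\hR_k^\pm$ is the Cholesky factor of $I_k\pm\Omega$. The matrices $I_k+\Omega$ and $I_k-\Omega$ are similar through a diagonal sign matrix, so $K^+$ and $K^-$ have the same diagonal. Take it as the new $\hat\alpha_i$, put $\hat\beta_i=\alpha_{i+1}\beta_{i+1}/\hat\alpha_i$, and let $\hC_k^\pm$ be $K^\pm$ minus the resulting bidiagonal matrix. These two runs have the required properties.
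\end{proof}

\begin{corollary}\label{minimax}
Let $0<s\le1/32$, and consider any rule that forms a $k\times k$ matrix $\Gamma$ from $\eps,\omega,s$ and $B_k,\hB_k,C_k,D_k,\hC_k$. There is a semiorthogonal, locally orthogonal run with $\theta_2\ge s$ and $k\le4\log_2(1/s)$ on which
\[
\delta(\Gamma)\ge\max_i|\sigma_i(\Gamma)-\theta_i|\gtrsim\min\{\eps/s,\ \sqrt{\eps\omega}\}.
\]
\end{corollary}

\begin{proof}
Let $a=\max\{16s,\tau/2\}\le1/2$, and choose $\sigma=2^{-\ell}\in[a,2a)$. The runs in Theorem \ref{lower}(i) have $\theta_2^\pm\ge s$. Also $\omega\sigma\ge\sqrt{\eps\omega}/2$ and $\eps/\sigma\ge\min\{\eps/(32s),\sqrt{\eps\omega}\}$. The rule returns the same matrix for both runs, so on one of them its error is at least $\frac12\max_i|\theta_i^+-\theta_i^-|$.
\end{proof}

Thus the first term of \eqref{mainbound} is optimal up to $O(\sqrt k)$, and the second up to a constant. For $\omega=\sqrt\eps$, the best worst-case error over all semiorthogonal runs is of exact order $\eps^{3/4}$. By Theorem \ref{lower}(ii) with $\sigma$ of order $\sqrt\eps$, it is at least of order $\sqrt\eps$ if $\hC_k$ is discarded.

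The last example shows that Theorem \ref{thmB} needs the freedom to choose the left basis.

\begin{example}\label{ex}
Let $\ell\ge1$, $\sigma=2^{-\ell}\ge2\eps/\omega$, $k=2\ell+2$ and $h_j=\ell-|j-\ell-1|$. Consider the rank one matrix whose rows $i\le\ell+1$ are given by the right side of \eqref{inv} for all $j$, and whose other rows vanish. Its norm is at most $6/\sigma$. It differs from $\hB_k^{-1}$ by a matrix with entries bounded by $4\cdot2^{-|i-j|}$, which has norm at most $12$. Hence $\sigma_2\ge1/12$ and $4/\sigma\le\|\hB_k^{-1}\|\le12/\sigma$.

Take $y$ as in the proof of Theorem \ref{lower}, $t=\eps/\sigma$ and $\Omega=t(ye_k^T+e_ky^T)$. Then $\|\Omega\|_F\le\omega$ and
\[
\|\hB_n^T\Omega\hB_n\|_F\le\sqrt2\,t\cdot\frac{\sqrt5\,\sigma}4\cdot\frac{\sqrt5}8\le\frac\eps4 .
\]
Lemma \ref{realize} gives a semiorthogonal, locally orthogonal run with $\hR_k=I+tye_k^T+(\sqrt{1-t^2}-1)e_ke_k^T$. For this run,
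\[
\|\hM_k^TQ_L\hN_k-\hB_k\|=\|(\hR_k-I)\hB_k\|\ge t/4\ge\eps\|\hB_k^{-1}\|/48 .
\]
So \eqref{old} is attained, although $\delta(\hB_k)\lesssim\sqrt k\,\eps$ by Theorem \ref{thmB}(i).
\end{example}

\section{Conclusion}\label{sec6}

In the error model of Definition \ref{run}, the scalars of the semiorthogonal JBD process determine the Ritz--Galerkin projection of $Q_L$, up to the choice of the left basis, within $O(\min\{\sqrt k\,\eps/\theta_2,\sqrt{\eps\omega}\})$. This worst-case bound is optimal apart from a constant and the factor $\sqrt k$, and it does not involve $\|\hB_k^{-1}\|$. Under local orthogonality, the same determinant argument sharpens the bounds of Jia and Li for $\hB_k$, with or without reorthogonalization of $\hU_k$.

The results are theoretical, and no numerical experiments are reported. As in \cite{JL}, identifying $\eps$ with a modest multiple of the roundoff unit presupposes accurate inner solves and a moderate $\|\uB_k^{-1}\|$.

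\appendix
\section{Proofs of Lemmas \ref{lemQR}, \ref{lemX} and \ref{lemH}}\label{app}

\begin{proof}[Proof of Lemma \ref{lemQR}]
Let $z_j$ be the part of column $j$ of $Z$ above the diagonal. Then $Z_{j-1}^Tz_j=W_{j-1}^TWe_j$, where $Z_{j-1}$ is the leading block of $Z$ and $W_{j-1}$ consists of the first $j-1$ columns of $W$. Also $\|Z_{j-1}^{-1}\|^2\le\|Z^{-1}\|^2\le1/(1-\zeta)$. Since $Z$ has unit columns,
\[
\sum_j(1-z_{jj}^2)=\sum_j\|z_j\|^2\le\frac{\zeta^2}{2(1-\zeta)}\le0.51\zeta^2 .
\]
The determinant bounds follow from $1-r\le-\log r\le1-r^2$ on $[1/2,1]$. Moreover $\|Z-I\|_F^2\le0.51\zeta^2+(0.51\zeta^2)^2\le0.52\zeta^2$, and $\|Z^{-1}-I\|_F\le\|Z^{-1}\|\,\|Z-I\|_F\le\zeta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemX}]
Put $Y=R_{k+1}(B_k+C_k)S_k^{-1}$, which is upper Hessenberg, and $Z=S_k(\uB_k+D_k)R_k^{-1}$, which is upper triangular. By \eqref{m1}, \eqref{m2} and Lemma \ref{lemQR},
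\[
Q_AN_k=M_{k+1}Y+O_F(\eps),\qquad Q_A^TM_k=N_kZ+O_F(\eps).
\]
In particular $\|Y\|,\|Z\|\le1+O(\eps)$. Both $Z^T$ and the first $k$ rows of $Y$ equal $M_k^TQ_AN_k+O_F(\eps)$. So the strictly upper triangular part of $Y$ is $O_F(\eps)$, and the diagonals of $Y$ and $Z$ agree up to $O_F(\eps)$.

Let $r_{ii}$ and $s_{ii}$ be the diagonal entries of $R_{k+1}$ and $S_k$. The triangular structure gives $\alpha_i=z_{ii}r_{ii}/s_{ii}$ and $\beta_{i+1}=y_{i+1,i}s_{ii}/r_{i+1,i+1}$. By Lemma \ref{lemQR},
\[
\sum_i\bigl(|\alpha_i-z_{ii}|+|\beta_{i+1}-y_{i+1,i}|\bigr)\lesssim\omega^2\le\eps .
\]
Thus $Y=B_k+O_F(\eps)$ and $Z=\uB_k+O_F(\eps)$. This proves \eqref{simon} and $\|B_k\|\le2$. It also gives $B_k+C_k=R_{k+1}^{-1}YS_k=B_k+O_F(\omega)$.

By \eqref{m3}, $Q_L\hN_k=\hM_kX_k+\widehat F_k\hS_k^{-1}$. Hence $\|X_k\|\le2$ and
\[
X_k^TX_k=PN_k^T(I-Q_A^TQ_A)N_kP+O_F(\eps)=T_k+O_F(\eps).
\]
For a semiorthogonal run, Lemma \ref{lemQR} also applies to $\hU_k$, so $K_k=\hR_k^{-1}X_k\hS_k=X_k+O_F(\omega)$. Finally, $\det K_k=\det\hB_k$ because $\hC_k$ is strictly upper triangular. Therefore $\log(\det X_k/\det\hB_k)=\log\det\hR_k-\log\det\hS_k$, and both logarithms lie in $[-\omega^2,0]$.
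\end{proof}

\begin{proof}[Proof of Lemma \ref{lemH}]
If the run is semiorthogonal, the nonzero entries of $\hB_k$ are entries of $K_k$, and $\|K_k\|\lesssim1$. If $\hC_k=0$, multiplying column $i+1$ of \eqref{m3} by $\hat u_i^T$ gives $\hat\beta_i\le1+2\eps$, and \eqref{m3} then gives $\hat\alpha_i\le3$. In both cases $\|\hB_k\|\lesssim1$.

The matrix $H_k$ is tridiagonal with off-diagonal entries $\hat\alpha_i\hat\beta_i-\alpha_{i+1}\beta_{i+1}$, which contribute $O_F(\eps)$. For its diagonal, put $\Omega=U_{k+1}^TU_{k+1}-I$ and let $\diag(\cdot)$ denote the diagonal part. Corresponding columns of $B_k$ and $C_k$ have disjoint supports, so \eqref{m1} gives
\[
\diag(V_k^TQ_A^TQ_AV_k-B_k^TB_k)=\diag\bigl(B_k^T\Omega B_k+2C_k^T\Omega B_k+C_k^T(I+\Omega)C_k\bigr)+O_F(\eps).
\]
The diagonal entries of $B_k^T\Omega B_k$ are $2\alpha_i\beta_{i+1}u_i^Tu_{i+1}$. By local orthogonality and $C_k=O_F(\omega)$, the right side is $O_F(\eps)$. The same computation with \eqref{m3} gives
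\[
\diag(\hV_k^TQ_L^TQ_L\hV_k-\hB_k^T\hB_k)=O_F(\eps+\omega\|\hC_k\|_F+\|\hC_k\|_F^2).
\]
Here $\xi(\hU_k)\le\omega$ is used only in the terms that contain $\hC_k$. Adding the two relations and using $\|Q_Av_i\|^2+\|Q_Lv_i\|^2=1$ and $\omega^2\le\eps$, we obtain $\diag(H_k)=O_F(\eps+\|\hC_k\|_F^2)$.
\end{proof}

\end{document}
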